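# Learning Arbitrary Mixtures at the Optimal Separation via Gradient Descent on Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Liang proved that an overparameterized two-layer ReLU network learns a labelled mixture whose components have small Euclidean diameter, and asked about data that are clustered only in another metric. We remove the diameter condition. Consider $K$ components with arbitrary centers, weights, labels and shapes, and standard deviation at most $\sigma$ in each direction. We prove that gradient descent on all parameters, from Gaussian initialization and with a data-independent step-size schedule, reaches test error $\varepsilon$ in polynomial time once differently labelled centers are $\mathrm{poly}(K/\varepsilon)\,\sigma$ apart. With $\Omega(\log K)$ output units, separation $O(\sigma\sqrt{K/\varepsilon})$ suffices. In the worst case no classifier can improve this by more than a constant factor. On data covered by the theorem, every fixed kernel can require predictors of exponentially large norm.

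## 1 Introduction

How does the structure of data allow a neural network to generalize? Li and Liang [1] gave one of the first answers. They modelled each class as a union of $l$ clusters whose diameters are at most $1/(8l)$ times the distance between classes, and analyzed SGD on a wide two-layer network. A strength of this model is that the clusters can be arranged arbitrarily. However, the network stays near its initialization, so it relies on the Euclidean geometry it is given. Their paper closes by asking about data that are separated in a different metric.

The simplest such data are familiar. A cluster with standard deviation $\sigma$ in each of $d$ directions has diameter at least $\sigma\sqrt d$. If the centers are only a dimension-free multiple of $\sigma$ apart, then nearly all of the distance between two points is noise. The clusters become tight only after projection onto the span of the centers, which the learner does not know. Spectral algorithms find this projection. For standard neural networks, guarantees have been limited to special arrangements of the centers, such as two opposite points or the XOR pattern.

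This paper proves a guarantee for every arrangement. The algorithm is full-batch gradient descent, with one step size shared by all parameters at each iteration. It uses no frozen layers, reinitialization, weight decay or added noise. We choose three initialization variances and a step-size schedule, all before seeing the data. The required separation is independent of the dimension, and it is information-theoretically optimal once the network has logarithmically many outputs.

The analysis shows how a network can learn features without help from the labels. Gradient descent first tries to cancel the network's own random initial output. Long steps overshoot, by an amount that depends on the variance of the data in each direction. We construct a schedule under which the overshoots amplify all directions of large variance about equally, and no others. The hidden layer then represents a metric in which the clusters are tight.

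## 2 Related Work

**Learning near initialization.** The analysis of [1] belongs to what is now called the neural tangent kernel regime [2]. Later work greatly reduced the required width under a kernel margin assumption [3]. Proposition 4.3 shows that for our data this margin can be exponentially small.

**Feature learning on mixtures.** XOR-like mixtures are studied in [4, 5]. Shi, Wei and Liang [6] treat $K$ spherical Gaussians whose normalized means have pairwise inner products at most $1/(2K)$. Their width bound is polynomial when the means have norm of order $\sigma\sqrt d$. Cornacchia and Massoulié [7] analyze layerwise training for block-structured data with a constant number of latent bits. Tikhomirov [8] obtains optimal dimension-free separation for SGD on deep networks, for two Gaussian components. Spiked covariance is also known to help with single-index models [9]. Several of these works use more conventional step sizes, or obtain much better sample bounds, than we do. To our knowledge, none gives dimension-free separation for arbitrary centers and labels. Universality theorems such as [10] emulate general algorithms, but use specially constructed networks.

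**Long steps and spectral methods.** One large step followed by a nearly convex phase is a standard device [11, 12]. The stable ordering of Chebyshev step sizes is due to Lebedev and Finogenov [13]; see also [14]. We combine that ordering with real-rooted polynomials of prescribed envelope, in the spirit of the Bernstein–Szegő construction [15]. Clustering by projection onto principal components comes from [16, 17], and polynomial filters applied to random vectors are used for clustering in [18]. Our approximation argument uses binary codes similar to those of [19]. Our kernel lower bound uses the hidden-direction method of [20].

## 3 Problem Setup

There are $k\ge2$ classes. The network has $m$ hidden neurons and $q\ge k$ outputs:
$$f(x)=\sum_{r=1}^m a_r\,\mathrm{ReLU}(\langle w_r,x\rangle+b_r),\qquad a_r\in\mathbb R^q,\ w_r\in\mathbb R^d,\ b_r\in\mathbb R .$$
The usual choice is $q=k$. Any further outputs behave as classes that never occur.

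**Assumptions about the data.** There are $K\ge2$ components, with centers $c_j\in\mathbb R^d$ and labels $y(j)\in[k]$. To generate an example, draw $j$ from an arbitrary distribution on $[K]$ and output $x=c_j+\xi$ and $y=y(j)$. The law of the noise $\xi$ may depend on $j$.

- **(A1)** (Separability) For some $\delta\in(0,1]$, we have $\|c_i-c_j\|\ge\delta$ whenever $y(i)\ne y(j)$. Moreover, $\mathbb E\|\Pi\xi\|^2\le\lambda^2\delta^2$ for every orthogonal projection $\Pi$ of rank at most $K$.
- **(A2)** (Normalization) $\|x\|\le1$ and $\|c_j\|\le1$.

Components of diameter $\lambda\delta$, as in [1], satisfy the noise condition. So does any noise with $\mathbb E\xi\xi^\top\preceq\sigma^2I$, with $\lambda=\sigma\sqrt K/\delta$. In that case the diameter can exceed $\delta$ by an arbitrarily large factor.

**Assumptions about the learning process.** The initialization has a scale parameter $P$.

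- **(A3)** (Random initialization) Independently, $w_r\sim\mathcal N(0,I_d)$, $a_r\sim\mathcal N(0,P^2I_q)$ and $b_r\sim\mathcal N(0,P^6)$.

Let $\hat{\mathbb E}$ be the average over $n$ i.i.d. training examples, and let $e_y$ be a standard basis vector of $\mathbb R^q$. All parameters $\Theta=(a,w,b)$ are trained by
$$\Theta^{(t+1)}=\Theta^{(t)}-\eta_t\nabla L(\Theta^{(t)}),\qquad L(\Theta)=\tfrac12\hat{\mathbb E}\|f(x)-e_y\|^2 .$$

## 4 Main Result

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 4.1.** *Let $\varepsilon,\rho\in(0,1)$, and suppose that (A1)–(A3) hold with*
$$\lambda\le c\sqrt\varepsilon\,(\rho/K)^{5/q}.$$
*Let $m\ge(Kqd/(\delta\varepsilon\rho))^C$, $n\ge m^C$ and $P\ge n^C$. There is a sequence of $T\le P^{12}$ positive step sizes, depending only on $K,q,d,\delta,\varepsilon,\rho,m,P$, with the following property. With probability at least $1-\rho$ over the sample and the initialization, the final network satisfies*
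$$\Pr_{(x,y)}\big[f_y(x)>f_i(x)\text{ for all }i\ne y\big]\ge1-\varepsilon .$$

Suppose the noise has standard deviation at most $\sigma$ in each direction, and fix $\rho$. For every $q\ge2$, separation $O(\sigma K^3/\sqrt\varepsilon)$ then suffices. If $q\ge\log(K/\rho)$, either because there are that many classes or because unused outputs are added, the condition becomes
$$\lambda\le c\sqrt\varepsilon,\qquad\text{that is,}\qquad \delta\ge C\sigma\sqrt{K/\varepsilon}.$$
Both forms of this condition are optimal up to the constant.

**Proposition 4.2.** *For every $K\ge2$ and $\varepsilon\le1/6$, some mixture satisfies (A1) and (A2) with $\lambda=2\sqrt\varepsilon$ and $\mathbb E\xi\xi^\top=\frac{4\varepsilon\delta^2}{K-1}I$, yet every classifier has error at least $2\varepsilon$ on it.*

Fixed features cannot reproduce the theorem with predictors of polynomial norm.

**Proposition 4.3.** *Let $K\ge2$, $\lambda\le1$ and $d\ge(K^{3/2}/\lambda)^8$. Let $\varphi$ be any measurable map from $\mathbb R^d$ to the unit ball of a separable Hilbert space. There is a two-class mixture satisfying (A1) and (A2), with $\delta\ge1/(3\sqrt d)$, for which the following holds. With labels written as $\pm1$, every predictor $\langle\vartheta,\varphi(x)\rangle$ with hinge loss or mean squared error at most $1/2$ has $\|\vartheta\|\ge d^{(K-1)/8}/16$.*

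For example, take $q=2$, constant $\varepsilon,\rho$, and $K$ a small multiple of $d^{1/32}$. Gradient descent then succeeds in time $\mathrm{poly}(d)$, while kernel predictors need norm $\exp(d^{\Omega(1)})$.

## 5 Intuition and Proof Sketch

Two obstacles have to be overcome.

1. By Proposition 4.3, the labels can be almost uncorrelated with every feature available at initialization.
2. The covariance of the inputs does reveal the relevant directions, but their variances can be very different. Power iteration would lose the weaker ones.

The first obstacle is handled by an observation about large biases. While the biases dominate, the network is affine on the data, and the gradient is driven by its own random output. Each step then multiplies the hidden weights by an affine function of the empirical input covariance $\Sigma$.

### 5.1 A Simplified Case: An Affine Network

For intuition, consider a linear predictor $\langle g,x\rangle$ on centered data, where $g$ is a Gaussian vector so large that the labels are negligible. Steps of sizes $1/s_1,\dots,1/s_N$ replace $g$ by $p(\Sigma)g$, where $p(s)=\prod_t(1-s/s_t)$. One further, much longer step produces a multiple of $\Sigma p(\Sigma)g$.

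To overcome the second obstacle, we want $s\,p(s)$ to be small below the noise level and of constant size above it. In the real network each step also makes an error, so the partial products must stay polynomially bounded. The following lemma gives both properties, apart from an oscillating factor.

**Lemma 5.1** (Filter). *Let $\theta\in(0,1/4]$ and $Z,N_0\ge1$. There are $N\ge N_0$, $\Gamma\ge 1$ and $s_1,\dots,s_N\in(0,1]$, with $N,\Gamma,1/s_t\le\mathrm{poly}(1/\theta,Z,N_0)$, such that $F(s)=\frac sZ\prod_{t=1}^N(1-s/s_t)$ satisfies the following.*

*(a) For every interval of indices $I$ and every $s\in[0,1]$, $\big|\prod_{t\in I}(1-s/s_t)\big|\le\Gamma$.*

*(b) $|F|\le C$ on $[0,1]$, and $|F|\le C/Z$ on $[0,\theta]$.*

*(c) $|F(s)|\ge c\,|\cos\Phi(s)|$ on $[2\theta,1)$, for a function $\Phi$ with $N/2\le\Phi'(s)\sqrt{s(1-s)}\le2N$.*

### 5.2 The Schedule

A *settling run* consists of $\lceil100\log P\rceil$ steps of size $P^{-6}/m$. It drives the mean residual close to zero, which has the effect of centering the data. The schedule has three phases.

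1. **Filter.** Do a settling run. Then, for $t=1,\dots,N$, take one *long step* of size $P^{-2}/(ms_t)$, followed by a settling run.
2. **Jump.** Take one step of size $\nu P/(Z\sqrt{mq})$.
3. **Fit.** Take $\lceil P^{23/2}\rceil$ steps of size $P^{-7}$.

The values of $\theta,Z,N_0,\nu$ are fixed in Appendix A.

The jump makes the hidden weights comparable to the biases, so the network becomes nonlinear. Its neurons are then essentially random ReLU features of $Vx$, where $V$ has the $q$ rows $q^{-1/2}F(\mu_i\Sigma)g_i$. Here the $g_i$ are Gaussian, and the $\mu_i$ are normalized squared singular values of the top layer.

The random fluctuations of the $\mu_i$ give the cosine in (c) nearly independent phases in different rows. Thus $V$ keeps differently labelled centers apart, while (b) removes most of the noise. In the last phase the hidden layer is much larger than the top layer. It therefore changes very little in relative terms while the labels are fitted.

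## 6 Discussion of Insights from the Analysis

**Structure of the data.** Near initialization, the relevant size of a cluster is its diameter. Once features can move, it suffices to control the cluster's $K$-dimensional projections. The arrangement of the centers and the moments of the labels play no role in the guarantee.

**Low rank.** In [1], the accumulated updates are approximately low rank but are small compared with the initialization. Here the weight matrix itself is close to rank $q$ after the jump. It defines the learned distance $\|V(x-x')\|$.

**Effect of random initialization.** The hidden weights supply the vectors to be filtered. The top layer supplies the phases, and spreads the filtered vectors over the neurons. The biases supply thresholds and keep the training points away from the ReLU kinks.

**Limitations.** The scales and the schedule are designed for the proof, and the polynomials have large degree. We make no claim about schedules used in practice. Unlike [1], we use full batches and the squared loss, and our running time depends on $d$. For fixed $\lambda$, our error bound also does not tend to zero. Proposition 4.2 shows that this is unavoidable under (A1).

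## 7 Conclusion

Gradient descent on a two-layer ReLU network can find the projection in which an arbitrary mixture is clustered, and can classify the mixture at the optimal worst-case separation. This answers the question of [1] for the projection metrics described by (A1). Whether a constant or monotone step size can do the same remains open.

## Appendix A: Proof of the Main Theorem

It suffices to prove error $O(\varepsilon)$ with failure probability $O(\rho)$, for small $\varepsilon,\rho$ and $\lambda=\sqrt\varepsilon(\rho/K)^{5/q}$. Dividing $\varepsilon$ and $\rho$ by a constant then gives the theorem. Apply Lemma 5.1 with
$$\theta=\frac{2\lambda^2\delta^2}K,\qquad Z=\frac1{\lambda\delta},\qquad N_0=\frac1{\iota\sqrt\theta},\qquad\text{where }\iota=\frac\rho{q^2m}.$$
The number $\nu\le1$ is fixed in Section A.3.

Matrix norms are Frobenius norms. The notation $O^*$ hides fixed polynomials in $n$ and $\log P$. In particular, it hides polynomials in $m,N,\Gamma,1/s_t$ and the parameters of the problem. Let $\bar x=\hat{\mathbb E}x$ and $\Sigma=\hat{\mathbb E}(x-\bar x)(x-\bar x)^\top$, so that $0\preceq\Sigma\preceq I$.

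Call a neuron *active* if its initial bias is positive. We condition on the set of active neurons and assume that their number $m'$ lies in $[0.4m,0.6m]$, which fails with probability $O(\rho)$. Let $A,W,\beta$ have rows $a_r/P,\ w_r,\ b_r/P^3$ for active $r$. Write $A^0,W^0,\beta^0$ for their initial values, and put
$$\hat\beta=\beta^0/\|\beta^0\|,\qquad A_\circ=(I-\hat\beta\hat\beta^\top)A^0,\qquad \mathcal T(W)=\tfrac1mA_\circ A_\circ^\top W\Sigma .$$

By standard Gaussian estimates, the following event $\mathcal E$ has probability $1-O(\rho)$:

- $\|\beta^0\|^2/m$ and the eigenvalues $\mu_1>\dots>\mu_q$ of $A_\circ^\top A_\circ/m$ lie in $[1/4,3/4]$;
- initially, every neuron has $|b_r|\ge P^3\rho/m$, $\|w_r\|\le m$ and $\|a_r\|\le Pm$.

On $\mathcal E$, the operator $\mathcal T$ is self-adjoint with spectrum in $[0,1]$.

### A.1 Coupling

**Lemma A.1** (Coupling). *Let $\bar W=-\nu\sqrt{m/q}\,F(\mathcal T)W^0$. On $\mathcal E$, immediately after the jump, the inactive neurons have not moved, and*
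$$W=P^3\bar W+O^*(P^2),\qquad\beta=\beta^0+O^*(P^{-3}),\qquad A=O^*(P).$$

*Proof.* We show by induction that the first phase stays in the region
$$\|A\|\le\|A^0\|+1,\qquad\|W\|\le\Gamma\|W^0\|+1,\qquad\|\beta-\beta^0\|\le P^{-3}.\tag{1}$$
The one-step estimates below are uniform over this region. Within it, active neurons are on for every input. Inactive neurons are off and receive no gradient.

Put $h=\beta+P^{-3}W\bar x=\beta^0+O^*(P^{-3})$, and define
$$u=\hat{\mathbb E}[f(x)-e_y]=P^4A^\top h-\hat{\mathbb E}e_y,$$
$$R=\hat{\mathbb E}[(f(x)-e_y)(x-\bar x)^\top]=PA^\top W\Sigma+O(1).$$
A step of size $\eta$ makes exactly the changes
$$\Delta A=-\eta\,(P^{-1}WR^\top+P^2hu^\top),\quad \Delta W=-\eta PA(R+u\bar x^\top),\quad\Delta\beta=-\eta P^{-2}Au.\tag{2}$$
Consequently,
$$\Delta u=P^4\big(\Delta A^\top h+(A+\Delta A)^\top\Delta h\big),\qquad \Delta h=\Delta\beta+P^{-3}\Delta W\bar x.\tag{3}$$

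*Settling runs.* For $\eta=P^{-6}/m$, equation (2) gives
$$\Delta A=-\frac{hu^\top}{mP^4}+O^*(P^{-6}),\quad\Delta W=O^*(P^{-4}+P^{-5}\|u\|),\quad\Delta\beta=O^*(P^{-8}\|u\|).$$
By (3), the new value of $u$ is $(1-\|h\|^2/m)u+O^*(P^{-2}+P^{-4}\|u\|)$. Its norm is at most $0.9\|u\|+O^*(P^{-2})$.

Suppose a run starts with $\|u\|\le B$, where $1\le B=O^*(P^4)$. Then it ends with $u=O^*(P^{-2})$, and its total changes are
$$\Delta A=O^*(P^{-4}B),\qquad\Delta W=O^*(P^{-4}+P^{-5}B),\qquad\Delta\beta=O^*(P^{-8}B).\tag{4}$$

In the first run $B=O^*(P^4)$, so $W$ moves by $O^*(P^{-1})$ and $\beta$ by $O^*(P^{-4})$. Since $h=\beta^0+O^*(P^{-3})$, the part of $A$ orthogonal to $\beta^0$ moves by $O^*(P^{-3})$. The remaining part is determined by $A^\top\beta^0=P^{-4}u+O^*(P^{-3})$. Its norm therefore never exceeds its initial value by more than $O^*(P^{-3})$, and it ends at $O^*(P^{-3})$. Thus the run stays in (1) and ends with $A=A_\circ+O^*(P^{-3})$.

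*Long steps.* Each long step starts with $u=O^*(P^{-2})$. By (2),
$$\Delta A=O^*(P^{-2}),\qquad\Delta\beta=O^*(P^{-6}),\qquad\Delta W=-\frac{AA^\top W\Sigma}{ms_t}+O^*(P^{-1}).$$
By (3), the next run starts with $B=O^*(P^2)$. Summing these changes and (4) over at most $N$ rounds gives $A=A_\circ+O^*(P^{-2})$ and $\beta=\beta^0+O^*(P^{-4})$.

Round $t$ therefore maps $W$ to $(I-\mathcal T/s_t)W+O^*(P^{-1})$. By Lemma 5.1(a), later rounds amplify each error by at most $\Gamma$. So from the $t$-th long step until the next one,
$$W=\prod_{i\le t}(I-\mathcal T/s_i)\,W^0+O^*(P^{-1}).$$
These estimates imply (1) and close the induction.

*The jump.* Substitute $\eta=\nu P/(Z\sqrt{mq})$ and $u=O^*(P^{-2})$ in (2). This gives $\Delta A=O^*(P)$, $\Delta\beta=O^*(P^{-3})$, and
$$\Delta W=-\eta P^2m\,\mathcal T(W)+O^*(P^2)=P^3\bar W+O^*(P^2).\qquad\blacksquare$$

We next describe the law of $\bar W$, given the sample and without conditioning on $\mathcal E$. Write $A_\circ A_\circ^\top/m=U\,\mathrm{diag}(\mu)\,U^\top$, choosing the signs of the $q$ columns of $U$ at random. Given $\beta^0$, the columns of $A_\circ$ are standard Gaussian in $\hat\beta^\perp$. Hence $U$ is a uniformly random orthonormal frame in $\hat\beta^\perp$. Independently, the $m\mu_i$ are the eigenvalues of a standard $q\times q$ Wishart matrix with $m'-1$ degrees of freedom.

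The rows $g_i$ of $-U^\top W^0$ are independent standard Gaussians, and are independent of $(\beta^0,U,\mu)$. Since $F(0)=0$,
$$\bar W=\nu\sqrt m\,UV,\qquad\text{where $V$ has rows }q^{-1/2}F(\mu_i\Sigma)g_i.\tag{5}$$
In particular, $V$ is independent of $(U,\beta^0)$.

### A.2 The Clusters Are Tight in the Learned Metric

**Lemma A.2.** *Let $\delta'=c\,(\rho/K)^{4/q}\delta$ and $B_V=C\sqrt{d/\rho}$. With probability $1-O(\rho)$, we have $\|V\|\le B_V$, and there is a set $\mathcal G\subseteq[K]$ such that:*

*(i) $\|V(c_i-c_j)\|\ge\delta'$ for all $i,j\in\mathcal G$ with different labels;*

*(ii) all but an $O(\varepsilon)$ fraction of the training examples have $j\in\mathcal G$ and $\|V\xi\|\le\delta'/4$.*

*Proof.* **The spectrum of the sample.** Let $\Xi=\hat{\mathbb E}\xi\xi^\top$. Since $\|\xi\|\le2$, we have $\mathbb E\|\Xi-\mathbb E\Xi\|^2\le16/n$. So with probability $1-\rho$,
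$$\mathrm{tr}(\Pi\Xi)\le2\lambda^2\delta^2=K\theta\quad\text{for all projections $\Pi$ of rank at most $K$.}\tag{6}$$
Fix such a sample. At most $K$ eigenvalues of $\Xi$ exceed $\theta$. If a unit vector $v$ is orthogonal to their eigenvectors and to all centers, then $v^\top\Sigma v\le v^\top\Xi v\le\theta$. Hence at most $2K$ eigenvalues of $\Sigma$ exceed $\theta$.

Let $\Pi_1$ project onto the eigenspaces of $\Sigma$ with eigenvalue above $8\theta$. Let $\Pi'$ project onto the span of the vectors $(I-\Pi_1)c_j$, so that $\Pi'c_j=(I-\Pi_1)c_j$. Then
$$\hat{\mathbb E}\|\Pi'(c_j-\bar x)\|^2\le2\,\mathrm{tr}(\Pi'\Sigma)+2\,\mathrm{tr}(\Pi'\Xi)\le18K\theta=36\lambda^2\delta^2 .$$
Put $\mathcal G=\{j:\|\Pi'(c_j-\bar x)\|\le\delta/4\}$. All but an $O(\lambda^2)=O(\varepsilon)$ fraction of the examples have $j\in\mathcal G$. Differently labelled $i,j\in\mathcal G$ satisfy $\|\Pi_1(c_i-c_j)\|\ge\delta/2$.

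**Independent phases.** By Lemma A.5, adding independent uniform variables on $[0,\iota]$ to the $\mu_i$ changes their law by at most $\rho$ in total variation. The claims concern only $(\mu,g)$, so we may make this change. Condition on the original values, which lie in $[1/4,3/4]$ with probability $1-O(\rho)$. The $\mu_i$ are now independent and uniform on intervals of length $\iota$ inside $[1/4,4/5]$.

For $s\in(8\theta,1]$, Lemma 5.1(c) shows that the derivative of $\mu\mapsto\Phi(\mu s)$ is within constant factors of $N\sqrt s$. Also $N\sqrt s\,\iota\ge1$, and $|\cos|^{-1/2}$ is integrable over a period. A change of variables gives
$$\mathbb E|\cos\Phi(\mu_is)|^{-1/2}\le C.$$

**The centers stay apart.** Let $\|\Pi_1v\|\ge\delta/2$, and write $F_i=F(\mu_i\Sigma)$. Expanding $v$ in eigenvectors gives
$$\|F_iv\|^2\ge c\,\delta^2\sum_s\pi_s\cos^2\Phi(\mu_is),$$
where $\pi$ is a fixed probability vector on the eigenvalues above $8\theta$. Convexity of $t\mapsto t^{-1/4}$ yields $\mathbb E\|F_iv\|^{-1/2}\le C\delta^{-1/2}$.

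Given $\mu_i$, the variable $Y_i=\langle g_i,F_iv\rangle$ is $\mathcal N(0,\|F_iv\|^2)$. So also $\mathbb E|Y_i|^{-1/2}\le C\delta^{-1/2}$. Since $\|Vv\|^2=\frac1q\sum_i Y_i^2$, the AM–GM inequality and independence give
$$\mathbb E\|Vv\|^{-q/2}\le\prod_i\mathbb E|Y_i|^{-1/2}\le(C/\delta)^{q/2}.$$
Thus $\Pr[\|Vv\|<\delta']\le(C\delta'/\delta)^{q/2}\le(\rho/K)^2$. A union bound over pairs proves (i).

**The noise shrinks.** By Lemma 5.1(b), $F_i^2\preceq C\Pi+CZ^{-2}I$ for a projection $\Pi$ of rank at most $2K$. By (6) and $\mathrm{tr}\,\Xi\le4$,
$$\mathrm{tr}(F_i\Xi F_i)\le\tau:=C\lambda^2\delta^2.$$
We have $\hat{\mathbb E}\|V\xi\|^2=\frac1q\sum_iX_i$, where $X_i=g_i^\top F_i\Xi F_ig_i$. Given $\mu$, each $X_i/\tau$ is at most a convex combination of $\chi_1^2$ variables. Hence $\mathbb Ee^{X_i/(4\tau)}\le\sqrt2$. By the Chernoff bound, with probability $1-\rho$,
$$\hat{\mathbb E}\|V\xi\|^2\le\big(2+\tfrac4q\log\tfrac1\rho\big)\tau\le4\rho^{-1/q}\tau=O(\varepsilon\delta'^2).$$
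Markov's inequality proves (ii). It also gives the bound on $\|V\|$, because $\mathbb E\|V\|^2\le Cd$. $\blacksquare$

### A.3 Tight Clusters $\Longrightarrow$ A Good Top Layer Exists

Let $\bar w_r$ be the rows of $\bar W$. Set
$$\ell=\lceil C\log(K/\varepsilon)\rceil,\qquad\Lambda=\sqrt{2^\ell q/\varepsilon},\qquad\nu=1/(2\Lambda B_V).$$

**Lemma A.3.** *With probability $1-O(\rho)$, there are vectors $\alpha_r\in\mathbb R^q$ of norm $O^*(1)$ such that*
$$\hat{\mathbb E}\Big\|\sum_{r\text{ active}}\alpha_r\,\mathrm{ReLU}(\langle\bar w_r,x\rangle+\beta^0_r)-e_y\Big\|^2=O(\varepsilon).$$
*Moreover, $|\langle\bar w_r,x\rangle+\beta_r^0|\ge\rho^2/(m^3n)$ for every active $r$ and every training input $x$.*

*Proof.* Fix the sample and a matrix $V$ as in Lemma A.2.

**A smooth classifier.** For $i\le\ell$, independently draw $M_i\sim\mathcal N(0,I_q)$ and a uniform phase $\omega_i$. Put $H_i(z)=\cos(\langle M_i,z\rangle/\delta'+\omega_i)$, so that
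$$\mathbb EH_i(z)H_i(z')=\tfrac12\exp\big(-\|z-z'\|^2/(2\delta'^2)\big).$$
Given $z$ and these functions, draw independent signs $S_i$ with means $H_i(z)$. Let $\hat\jmath(S)$ maximize the score $\sum_iS_iH_i(Vc_j)$ over $j\in\mathcal G$, breaking ties by index. Define $\Psi(z)=\mathbb E\,e_{y(\hat\jmath(S))}$.

Let $z=Vx$ for an example as in Lemma A.2(ii). The score of its own component has mean at least $\frac\ell2e^{-1/32}$. The score of each differently labelled component has mean at most $\frac\ell2e^{-9/32}$. By Hoeffding's inequality, the decoded label is wrong with probability at most $Ke^{-c\ell}\le\varepsilon$. Since $\Psi$ takes values in the simplex,
$$\hat{\mathbb E}\|\Psi(Vx)-e_y\|^2=O(\varepsilon).\tag{7}$$

The conditional probability of $S$ is $\prod_i(1+S_iH_i(z))/2$. Expanding this product gives
$$\Psi(z)=\sum_{I\subseteq[\ell]}\mathbb E\Big[\gamma_I\prod_{i\in I}H_i(z)\Big],$$
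where $\|\gamma_I\|\le1$ and $\gamma_I$ does not depend on $z$. A product of cosines is the average of the cosines of all signed sums of the arguments. Each signed sum of the $M_i$ over $I$ has law $\mathcal N(0,|I|\,I_q)$. Choosing $I$ and the signs at random, we obtain
$$\Psi(z)=\mathbb E\big[\gamma\cos(t\langle\zeta,z\rangle+\omega)\big].\tag{8}$$
Here $(\gamma,t,\zeta,\omega)$ are jointly distributed, with $\zeta\sim\mathcal N(0,I_q)$, $\|\gamma\|\le2^\ell$ and $0\le t\le\sqrt\ell/\delta'$.

**From cosines to ReLUs.** Let $\nu'=\nu\sqrt{m/m'}\in[\nu,2\nu]$. Discarding the event $\|\zeta\|>\Lambda$ changes (8) by at most $2^\ell q/\Lambda^2=\varepsilon$. Outside that event, $\nu'\langle\zeta,Vx\rangle\in[-1,1]$.

A function $\psi\in C^2[-1,1]$ has the same second derivative as
$$v\mapsto\int_0^1\big[\psi''(b)\,\mathrm{ReLU}(b-v)+\psi''(-b)\,\mathrm{ReLU}(b+v)\big]\,db .$$
Their difference is affine. It is therefore a combination of the two functions $\int_1^2\mathrm{ReLU}(b\pm v)\,db=\frac32\pm v$, with coefficients $O(\|\psi\|_{C^2})$.

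Apply this to $\psi(v)=\cos(tv/\nu'+\omega)$. The half-normal density is bounded below on $[0,2]$, and $\zeta$ is symmetric. Taking conditional expectations, we get a function $\alpha$ such that, for all $\|x\|\le1$,
$$\big\|\mathbb E\big[\alpha(\zeta,b)\,\mathrm{ReLU}(\nu'\langle\zeta,Vx\rangle+b)\big]-\Psi(Vx)\big\|\le\varepsilon.\tag{9}$$
Here $b$ is half-normal and independent of $\zeta$. Also $\|\alpha\|\le B_\alpha:=C2^\ell\ell/(\nu\delta')^2$. This bound is polynomial in the problem parameters and does not involve $m$ or $n$.

**Sampling the neurons.** Independently draw a standard $q\times q$ Wishart matrix $Q$ with $m'-1$ degrees of freedom and a vector $\zeta_0\sim\mathcal N(0,I_q)$. By the polar decomposition of a Gaussian matrix,
$$\tilde U=UQ^{1/2}+\hat\beta\zeta_0^\top$$
has i.i.d. standard Gaussian entries and is independent of $(\beta^0,V)$. Moreover,
$$\mathbb E\|\tilde U-\sqrt{m'}\,U\|^2\le\mathbb E\|Q-m'I\|^2/m'+q=O(q^2).$$

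Let $\zeta_r$ be the rows of $\tilde U$, and set $\alpha_r=\alpha(\zeta_r,\beta_r^0)/m'$. The sum $\sum_r\alpha_r\mathrm{ReLU}(\nu'\langle\zeta_r,Vx\rangle+\beta_r^0)$ is an i.i.d. average estimating the expectation in (9). Its variance is $O(B_\alpha^2/m)$. By (5) and Cauchy–Schwarz, replacing $\nu'\tilde UV$ by $\bar W$ adds mean squared error $O(B_\alpha^2q^2/m)$. Since $m\ge B_\alpha^2q^2/(\varepsilon\rho)$, Markov's inequality with (7) and (9) proves the first claim.

**Distance from the kinks.** The norm $\|\beta^0\|$ is independent of $(\hat\beta,\bar W)$. It has a chi distribution, whose density is at most $1$. For each $r$ and $x$, it follows that
$$\Pr\Big[\big|\langle\bar w_r,x\rangle+\|\beta^0\|\hat\beta_r\big|\le\frac{\rho\hat\beta_r}{mn}\Big]\le\frac{2\rho}{mn}.$$
On $\mathcal E$ we have $\hat\beta_r\ge\rho/m^2$. A union bound finishes the proof. $\blacksquare$

### A.4 Convergence

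**Lemma A.4** (Convergence). *On $\mathcal E$ and the event of Lemma A.3, the final training loss is $O(\varepsilon)$.*

*Proof.* Count time from the end of the jump, and let $\eta=P^{-7}$. Let $\mathcal B$ be the ball of radius $P^{5/2}$ around the parameter vector at that time.

By Lemma A.1, throughout $\mathcal B$ the preactivation of an active neuron is
$$P^3\big(\langle\bar w_r,x\rangle+\beta_r^0+O^*(P^{-1/2})\big).$$
By Lemma A.3, its sign at each training input is constant on $\mathcal B$. Inactive neurons remain off.

Thus $f(x)$ is bilinear in the two layers on $\mathcal B$. Its value, first derivative and second derivative in $\Theta$ are $O^*(P^{11/2})$, $O^*(P^3)$ and $O^*(1)$, respectively. It follows that $\|\nabla^2L\|=O^*(P^6)\le1/\eta$, and that each step has length $O^*(P^{3/2})$.

Let $a_r^*=P^{-3}\alpha_r$ for active $r$, and $a_r^*=0$ otherwise. Combined with any hidden layer from $\mathcal B$, this top layer has loss at most $\varepsilon_1=O(\varepsilon)$. Also $D:=\|a^{(0)}-a^*\|=O^*(P^2)$.

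Suppose the iterates so far lie in the concentric ball of half the radius. Then the next one lies in $\mathcal B$. Writing $L_t$ for the loss, smoothness gives
$$L_{t+1}\le L_t-\tfrac\eta2\|\nabla L_t\|^2.\tag{10}$$
Since the loss is convex in $a$,
$$\begin{aligned}\|a^{(t+1)}-a^*\|^2&\le\|a^{(t)}-a^*\|^2-2\eta(L_t-\varepsilon_1)+\eta^2\|\nabla L_t\|^2\\&\le\|a^{(t)}-a^*\|^2-2\eta(L_{t+1}-\varepsilon_1).\end{aligned}$$
Summing and using monotonicity of $L_t$ gives $L_t\le\varepsilon_1+D^2/(2\eta t)$.

By (10) and Cauchy–Schwarz, the path travelled so far between times $t$ and $2t$ has length at most
$$\sqrt{2\eta tL_t}\le\sqrt{2\varepsilon_1\eta t+D^2}=O^*(P^{9/4}).$$
There are $O(\log P)$ dyadic intervals, so the total path has length $O^*(P^{9/4})<P^{5/2}/2$. By induction, the iterates never leave the smaller ball. At the end $\eta t\ge P^{9/2}$, so $L\le\varepsilon_1+O^*(P^{-1/2})=O(\varepsilon)$. $\blacksquare$

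*Proof of Theorem 4.1.* A misclassified example has $\|f(x)-e_y\|^2\ge1/2$. By Lemma A.4, the training error is therefore $O(\varepsilon)$ with probability $1-O(\rho)$.

A class of sets with $p$ real parameters, whose membership test uses $t$ arithmetic operations and comparisons, has VC dimension $O(pt)$ [21]. The error sets of our networks thus have VC dimension $\mathrm{poly}(m,d,q)$. Since $n\ge m^C$, uniform convergence bounds the test error by $O(\varepsilon)$, with additional failure probability $\rho$. The schedule has $P^{23/2}+O^*(1)\le P^{12}$ steps. $\blacksquare$

### A.5 Technical Lemmas

*Proof of Lemma 5.1.* **The envelope.** Let $\psi_*$ equal $0$ on $[0,\theta]$ and $\log(Z/s)$ on $[2\theta,1]$, and let it be affine in between. Its Lipschitz constant is polynomially bounded. So it has a Bernstein polynomial $\psi$, of polynomial degree $D$, with $|\psi-\psi_*|\le1$ and $\psi(0)=0$.

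Substitute $s=\sin^2(\phi/2)$ for $\phi\in[0,\pi]$, and write $\psi=\sum_{j=0}^D\hat\psi_j\cos j\phi$. Put $G(\phi)=\sum_j\hat\psi_je^{-\mathrm ij\phi}$. Then $\mathrm{Re}\,G=\psi$, $G(0)=0$, and $G(\pi)$ is real. Also $|G|,|G'|\le H$ for some polynomially bounded $H\ge1$.

Take the least powers of two $M\ge\max(D,N_0)$ and $J\ge100H^2$. Set
$$N=MJ,\qquad\gamma=1+G/J,\qquad\chi(\phi)=\phi+\tfrac1M\arg\gamma(\phi).$$
Since $|J\log\gamma-G|\le H^2/J\le1$,
$$e^{\psi_*-2}\le|\gamma|^J\le e^{\psi_*+2}.\tag{11}$$
Moreover, $\chi(0)=0$, $\chi(\pi)=\pi$ and $|\chi'-1|\le2H/(MJ)\le1/(50M)$.

**The roots.** For a power of two $r$ and $\omega\in(0,\pi)$, define
$$T_{r,\omega}=\frac{\cos r\chi-\cos\omega}{1-\cos\omega},\qquad\text{so that}\qquad T_{2r,\omega}=T_{r,\omega/2}\,T_{r,\pi-\omega/2}.$$
Starting from $T_{N,\pi/2}=\cos N\chi$, this identity generates a binary tree. List its leaves from left to right as $T_{1,\omega_1},\dots,T_{1,\omega_N}$. The $\omega_t$ are the $N$ distinct zeros of $\cos N\omega$ in $(0,\pi)$. Put $\phi_t=\chi^{-1}(\omega_t)$ and $s_t=\sin^2(\phi_t/2)\ge c/N^2$.

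For a node with $r\ge2M$,
$$|\gamma|^{r/M}T_{r,\omega}=\frac{\mathrm{Re}\big[(e^{\mathrm iM\phi}\gamma)^{r/M}\big]-|\gamma|^{r/M}\cos\omega}{1-\cos\omega}.$$
Because $r/M$ is even and $D\le M$, the right side is a cosine polynomial of degree at most $r$. It is therefore a polynomial in $s$ of degree at most $r$. It equals $1$ at $s=0$ and vanishes at the $r$ values $s_t$ below the node. Hence
$$\prod_{t\text{ below the node}}(1-s/s_t)=|\gamma|^{r/M}T_{r,\omega}.\tag{12}$$
At the root this reads $F(s)=\frac sZ|\gamma|^J\cos N\chi$. With (11), this proves (b) and (c), where $\Phi=N\chi$ and $d\phi/ds=1/\sqrt{s(1-s)}$.

**Partial products.** We have $|\chi-\phi|\le\min(\phi,\pi-\phi)/(50M)$. So the map $\cos\phi\mapsto\cos\chi(\phi)$ has derivative $\chi'\sin\chi/\sin\phi$ within $1/(10M)$ of $1$. By the mean value theorem,
$$|1-s/s_t|=\frac{|\cos\phi-\cos\phi_t|}{1-\cos\phi_t}\le e^{1/M}|T_{1,\omega_t}|.$$
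An interval $I$ consists of complete subtrees of $2M$ leaves and fewer than $4M$ other leaves. Applying (12) to the complete subtrees gives
$$\Big|\prod_{t\in I}(1-s/s_t)\Big|\le e^4\max(1,|\gamma|^J)\Big|\prod_{t\in I}T_{1,\omega_t}\Big|\le\frac{CZ}\theta\Big|\prod_{t\in I}T_{1,\omega_t}\Big|.$$

To bound the last product, consider a root-to-leaf path with angles $\alpha_0=\pi/2,\alpha_1,\dots,\alpha_h$, where $2^h=N$. Put $\alpha_{h+1}=\alpha_h/2$. The sibling of the $i$-th node has angle $\pi-\alpha_i$, so its absolute value is at most $\cos^{-2}(\alpha_i/2)$. Each of these bounds is at least $1$. Since $\sin\alpha_{i+1}=\sin(\alpha_i/2)$, their product telescopes:
$$\prod_{i=1}^h\cos^{-2}(\alpha_i/2)=\prod_{i=1}^h\frac{4\sin^2\alpha_{i+1}}{\sin^2\alpha_i}\le2N^2 .$$
A proper interval of leaves is a disjoint union of sibling subtrees along the paths to its at most two neighboring leaves. Its product is therefore at most $4N^4$ in absolute value. The full product is at most $1$. This proves (a). $\blacksquare$

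**Lemma A.5.** *Let $\omega_1>\dots>\omega_q$ be the eigenvalues of a standard $q\times q$ Wishart matrix with at least $q+3$ degrees of freedom. For every $v\in\mathbb R^q$, the total variation distance between $\omega$ and $\omega+v$ is at most $q\|v\|_1$.*

*Proof.* By [22, Section 3.2], the density on $\{\omega_1>\dots>\omega_q>0\}$ is
$$\varrho\propto\prod_{i<j}(\omega_i-\omega_j)\prod_i\omega_i^\kappa e^{-\omega_i/2}$$
for some $\kappa\ge1$. Extended by zero, it is Lipschitz with integrable gradient. So the quantity
$$\partial_i\log\varrho=\sum_{j\ne i}\frac1{\omega_i-\omega_j}+\frac\kappa{\omega_i}-\frac12$$
has mean zero. Summing over $i\le r$ gives $\mathbb E\sum_{i\le r<j}(\omega_i-\omega_j)^{-1}\le r/2$.

The negative part of $\partial_i\log\varrho$ is at most $\frac12+\sum_{j<i}(\omega_j-\omega_i)^{-1}$. By the case $r=i-1$, its mean is at most $i/2$. Hence $\int|\partial_i\varrho|\le q$. Integrating along the segment from $0$ to $v$ proves the claim. $\blacksquare$

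## Appendix B: Proofs of the Lower Bounds

*Proof of Proposition 4.2.* Work in $\mathbb R^{K-1}$. For $j<K$, let component $j$ be a point mass at $\delta e_j$, with label $2$ and weight $2\varepsilon/(K-1)$. Let component $K$ have center $0$ and label $1$. It places unconditional mass $2\varepsilon/(K-1)$ at each point $\pm\delta e_j$, and mass $1-6\varepsilon$ at $0$.

Then $\mathbb E\xi\xi^\top=\frac{4\varepsilon\delta^2}{K-1}I$, which has trace $4\varepsilon\delta^2$. The two labels are equally likely at each $\delta e_j$, and these points have total mass $4\varepsilon$. $\blacksquare$

*Proof of Proposition 4.3.* Let $\tau=\sqrt K/\lambda$, so that $K\tau\le d^{1/8}$. For a unit vector $v$, draw $j\sim\mathrm{Bin}(K-1,1/2)$ and set
$$y=(-1)^j,\qquad x=\frac{j\tau v+g}{3\sqrt d},$$
where $g$ is standard Gaussian conditioned on $\|g\|\le2\sqrt d$. The covariance of $g$ is at most $I$. So (A1) and (A2) hold with $\delta=\tau/(3\sqrt d)$.

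Removing the conditioning changes $\mathbb E[y\varphi(x)]$ by at most $2e^{-d/2}$. Without it, the label-weighted law of $z=3\sqrt d\,x$ has density
$$D_v(z)=\mathbb E_j\big[(-1)^j\exp(j\tau\langle v,z\rangle-j^2\tau^2/2)\big]$$
relative to the standard Gaussian. In the Gaussian $L^2$ space,
$$\langle D_v,D_{v'}\rangle=\sum_{t\ge0}\frac{\big(\mathbb E[(-1)^j(j\tau)^t]\big)^2\langle v,v'\rangle^t}{t!}.$$
The terms with $t<K-1$ vanish, since the inner expectation is a finite difference of order $K-1$.

For independent uniform unit vectors, $\mathbb E\langle v,v'\rangle^{2t}\le(2t-1)!!/d^t\le(t!)^2/d^t$. Minkowski's inequality gives
$$\big(\mathbb E\langle D_v,D_{v'}\rangle^2\big)^{1/2}\le\sum_{t\ge K-1}\Big(\frac{K^2\tau^2}{\sqrt d}\Big)^t\le2d^{-(K-1)/4}.$$
The left side is the Hilbert–Schmidt norm of $\mathbb E_v[D_v\otimes D_v]$, so it bounds the norm of that operator. Applying this to each coordinate of $\varphi$ and summing gives
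$$\mathbb E_v\|\mathbb E[y\varphi(x)]\|^2\le2d^{-(K-1)/4}.$$

After restoring the conditioning, some $v$ therefore satisfies
$$\|\mathbb E[y\varphi(x)]\|\le2d^{-(K-1)/8}+2e^{-d/2}\le4d^{-(K-1)/8}.$$
Hinge loss or mean squared error at most $1/2$ requires $\langle\vartheta,\mathbb E[y\varphi(x)]\rangle\ge1/4$. The bound on $\|\vartheta\|$ follows. $\blacksquare$
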